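# A SHORT PROOF OF THE OPTIMAL ERROR OF RANDOM SUMMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Mathé determined the smallest error with which a random linear method, reading $n$ coordinates, can approximate $\sum_{j=1}^m x_j$ on the cube $[-1,1]^m$. We give a short proof of his theorem. The upper bound follows by symmetry and the lower bound by completing one square, without constructing a least favorable distribution. The same inequality also covers nonlinear methods and gives the optimal error $1/(1+\sqrt n)$ of Monte Carlo integration.

*Mathematics Subject Classification.* Primary 41A44; Secondary 65C05, 62D05.

*Key words and phrases.* Random summation, optimal error, minimax sampling.

## 1. INTRODUCTION

The subject of this note is the main result of Mathé's preprint [Mat92, Thm. 2]. It states that the best random linear method for a sum of $m$ bounded terms samples $n$ of them uniformly and gives them a common weight, somewhat below the unbiased weight $m/n$. Both the weight and the error are explicit.

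Mathé obtains the upper bound by counting the samples that contain one or two given indices. For the lower bound he computes the moments of the uniform distributions on the $m+1$ layers of $\{-1,1\}^m$, forms a suitable mixture, and minimizes the average error in three stages. The survey [HN01, Thm. 4] records the result for nonlinear methods as well, with reference to [Mat95].

In statistics the result goes back to Hodges and Lehmann [HL50, HL82]. The classical proof there uses symmetry to reduce to a hypergeometric problem, finds an estimator of constant risk, and identifies it as the posterior mean for a beta-binomial prior. (For the contents of [Mat95] and [HL82] we rely on the accounts in [HN01] and [Hul26].)

Both routes find a least favorable distribution and then solve its average-case problem. The proof below needs neither step, and it counts no samples. It shows directly that a method which is accurate at $(1,\dots,1)$ must be inaccurate on average over the sign vectors.

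Several ingredients are familiar. Averaging over signs goes back at least to Bakhvalov [Bak59], and it is used for related exact minimax problems in [AL26, Hul26]. Mathé tests on constant vectors together with signed unit vectors in [Mat92, Thm. 3], for estimates up to constants on $l_p^m$, $p\le 2$. The pair of quantities that we use, a squared sum and a sum of squares, also governs the variance analysis in [ST07]. Our contribution is the short passage from the identities (2) and (4) to the sharp bounds.

Section 2 proves the theorem and then gives some extensions, on which that proof does not depend. Section 3 treats integration.

## 2. OPTIMAL RANDOM SUMMATION

Fix $1\le n<m$. Let $S^m(x):=\sum_{j=1}^m x_j$, let $B_q^m$ be the unit ball of $l_q^m$, and put $\mathbf 1:=(1,\dots,1)$. The class $\mathfrak M_n(\mathbb R^m)$ consists of the functionals
$$u(x)=\sum_{j\in I}c_jx_j,\qquad I\subset\{1,\dots,m\},\quad \operatorname{card}(I)\le n,\quad c_j\in\mathbb R .$$
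A Monte Carlo method is a Borel probability $P$ on this class, so both the set and the weights may be random. With $\mathbf E$ denoting expectation over the method, its errors are
$$e(S^m,P,x):=\big(\mathbf E\,|S^m(x)-u(x)|^2\big)^{1/2},\qquad e(S^m,P,B_q^m):=\sup_{x\in B_q^m}e(S^m,P,x).$$
The infimum of the latter over $P$ is denoted by $e^{mc}(S^m,\mathfrak M_n(\mathbb R^m),B_q^m)$.

We describe $u$ by its *residual* $r\in\mathbb R^m$, defined by $S^m(x)-u(x)=\langle r,x\rangle$. Thus $r_j=1$ outside some set of exactly $n$ indices. Put
$$\gamma:=\sqrt{\frac{n(m-n)}{m-1}},\qquad c:=\frac m{n+\gamma},\qquad \varepsilon:=\gamma c=m-nc. \tag{1}$$
Since $\gamma\le\sqrt{m-n}\le m-n$, we have $c\ge1$.

**Theorem 1** (Mathé). *Let $1\le n<m$.*

(1) *The optimal error is*
$$e^{mc}(S^m,\mathfrak M_n(\mathbb R^m),B_\infty^m)=\varepsilon=\frac{m}{1+\sqrt{\frac{n(m-1)}{m-n}}}.$$

(2) *It is attained by the method $P_*$ which draws an $n$-set $I$ uniformly and returns $c\sum_{j\in I}x_j$.*

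*Proof:* The residual $r^I$ of $c\sum_{j\in I}x_j$ has $n$ entries $1-c$ and $m-n$ entries $1$. It satisfies
$$S^m(r^I)=\varepsilon,\qquad \|r^I\|_2^2=\varepsilon^2. \tag{2}$$
The first equation is contained in (1), and the second follows from
$$m\|r^I\|_2^2=S^m(r^I)^2+\sum_{j<k}(r^I_j-r^I_k)^2=\varepsilon^2+n(m-n)c^2=\varepsilon^2+(m-1)\varepsilon^2 .$$

*Upper bound.* Under $P_*$ the numbers $\mathbf E\,r^I_jr^I_k$, $j\ne k$, are all equal by symmetry. By (2) their sum is $\varepsilon^2-\varepsilon^2$, so they vanish. In the same way $\mathbf E\,(r_j^I)^2=\varepsilon^2/m$. Hence
$$e(S^m,P_*,x)^2=\frac{\varepsilon^2}{m}\,\|x\|_2^2, \tag{3}$$
which is at most $\varepsilon^2$ on $B_\infty^m$.

*Lower bound.* Let $r$ be any vector equal to $1$ outside an $n$-set $I$. The difference $r-r^I$ is supported on $I$, where $r^I$ equals $1-c$. Expanding the square and using (2), we get
$$\|r\|_2^2=\varepsilon^2+2(c-1)\big(\varepsilon-S^m(r)\big)+\|r-r^I\|_2^2\ \ge\ \varepsilon^2+2(c-1)\big(\varepsilon-S^m(r)\big). \tag{4}$$

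Now let $P$ have error $\delta\le\varepsilon$ on $B_\infty^m$, and let $r$ be its random residual. The input $\mathbf 1$ gives $\mathbf E\,S^m(r)\le(\mathbf E\,S^m(r)^2)^{1/2}\le\varepsilon$. The average of $\langle r,x\rangle^2$ over $x\in\{-1,1\}^m$ is $\|r\|_2^2$. Therefore, by (4) and $c\geq 1$,
$$\delta^2\ \ge\ \mathbf E\,\|r\|_2^2\ \ge\ \varepsilon^2 .\qquad\square$$

*Remark 1.* A least favorable distribution can be read off afterwards. Since $2\varepsilon(\varepsilon-s)\ge\varepsilon^2-s^2$ for all real $s$, inequality (4) implies
$$\varepsilon\|r\|_2^2+(c-1)S^m(r)^2\ge(\varepsilon+c-1)\,\varepsilon^2 .$$
Let $\nu$ be uniform on $\{-1,1\}^m$. The last inequality says that every $u\in\mathfrak M_n(\mathbb R^m)$ has mean square error at least $\varepsilon^2$ under
$$\mu:=\frac{\varepsilon\,\nu+(c-1)\,\delta_{\mathbf 1}}{\varepsilon+c-1}.$$
Integrating (3) shows that no distribution on $B_\infty^m$ can force a larger error. So the average-case error also equals $\varepsilon$, and no minimax theorem is needed.

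We also recover [Mat92, Cor. 1].

**Corollary 1.** *For $2\le q\le\infty$ the method $P_*$ is optimal on $B_q^m$, and*
$$e^{mc}(S^m,\mathfrak M_n(\mathbb R^m),B_q^m)=m^{-1/q}\varepsilon .$$

*Proof:* The upper bound follows from (3) and $\|x\|_2\le m^{1/2-1/q}\|x\|_q$. The lower bound follows from Theorem 1 by scaling, since $m^{-1/q}B_\infty^m\subset B_q^m$. $\square$

The preprint [Mat92] considers linear summation methods only. Inequality (4) also yields the stronger form stated in [HN01], once the residual is replaced by a gradient. The argument is related to Hodges and Lehmann's use of the Cramér–Rao inequality as a differential inequality for the bias [HL51].

**Theorem 2.** *Let $u=u_\omega$ be a random real function on $B_\infty^m$, each realization of which depends only on the coordinates in a set $I_\omega$ of at most $n$ indices. Assume that $\omega\mapsto u_\omega(x)$ is measurable for every $x$. Then*
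$$\delta:=\sup_{x\in B_\infty^m}\big(\mathbf E\,|S^m(x)-u(x)|^2\big)^{1/2}\ge\varepsilon .$$

*Proof:* Suppose that $\delta<\varepsilon$. Let $R$ be the unique polynomial of degree at most one in each variable that agrees with $S^m-u$ on $\{-1,1\}^m$. Its coefficients are fixed linear combinations of its values there, so they are square integrable. Moreover $\partial_jR=1$ for $j\notin I_\omega$.

The polynomial $b(t):=\mathbf E\,R(t\mathbf 1)$ satisfies $|b(\pm1)|<\varepsilon$. Thus $b(t)-\varepsilon t$ is positive at $-1$ and negative at $1$. At its first zero $t$ in $(-1,1)$ we have
$$b(t)=\varepsilon t,\qquad b'(t)\le\varepsilon .$$
Inequality (4) applies to $r:=\nabla R(t\mathbf 1)$. Since $\mathbf E\,S^m(r)=b'(t)\le\varepsilon$, it gives $\mathbf E\,\|r\|_2^2\ge\varepsilon^2$.

Evaluate $R$ at independent signs $x_j$ of mean $t$, drawn independently of $\omega$. They have variance $1-t^2$, and the products $\prod_{j\in J}(x_j-t)$, $J\subset\{1,\dots,m\}$, are orthogonal. Expanding $R$ about $t\mathbf 1$ and keeping only the constant and linear terms, we obtain
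$$\delta^2\ \ge\ \mathbf E\,R(t\mathbf 1)^2+(1-t^2)\,\mathbf E\,\|r\|_2^2\ \ge\ b(t)^2+(1-t^2)\varepsilon^2=\varepsilon^2 ,$$
a contradiction. $\square$

Applying Theorem 2 to $x\mapsto m^{1/q}u(m^{-1/q}x)$ extends Corollary 1 to these nonlinear methods.

## 3. APPLICATION TO MONTE CARLO INTEGRATION

For completeness we deduce [Mat92, Thm. 4], using Mathé's reduction to finite sums. Let $\operatorname{Int}(f):=\int_0^1f(t)\,dt$, and let $B(0,1)$ be the unit ball of the continuous functions on $[0,1]$ in the supremum norm. The class $\mathfrak M_n(C(0,1))$ consists of the rules $u(f)=\sum_{j=1}^nc_jf(\xi_j)$ with $c_j\in\mathbb R$ and $\xi_j\in(0,1)$. It carries the weak topology. Monte Carlo methods and their errors are defined as in Section 2.

**Theorem 3** (Mathé). *For $n\ge1$,*
$$e^{mc}(\operatorname{Int},\mathfrak M_n(C(0,1)),B(0,1))=\frac1{1+\sqrt n}.$$
*This error is attained by independent uniform nodes with the common weight $1/(n+\sqrt n)$.*

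*Proof:* The squared bias and the variance of the stated method add up to
$$\frac{\operatorname{Int}(f)^2}{(1+\sqrt n)^2}+\frac{\operatorname{Int}(f^2)-\operatorname{Int}(f)^2}{(1+\sqrt n)^2}=\frac{\operatorname{Int}(f^2)}{(1+\sqrt n)^2},$$
which proves the upper bound.

For the lower bound fix $m>n$ and $0<h<1/m$. For $j=1,\dots,m$ choose a continuous function $0\le f_j\le1$ with integral $h$ that vanishes outside $(\frac{j-1}m,\frac jm)$. If $x\in B_\infty^m$, then $f_x:=\sum_jx_jf_j$ lies in $B(0,1)$ and $\operatorname{Int}(f_x)=hS^m(x)$. At each node at most one $f_j$ is nonzero. Hence a random rule $u$ induces the Monte Carlo method $x\mapsto u(f_x)/h$ on $\mathfrak M_n(\mathbb R^m)$. By Theorem 1 the error of the rule is at least
$$\frac{hm}{1+\sqrt{\frac{n(m-1)}{m-n}}}.$$
Let $h\to1/m$ and then $m\to\infty$. $\square$

With Theorem 2 in place of Theorem 1, the same reduction gives this lower bound for nonlinear functions of the values at $n$ nonadaptively chosen random nodes. It also holds on $[0,1]^s$, since the test functions may be taken to depend on the first variable only.
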